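# Universal confidence sets for the mode of a single-peaked regression surface

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the regression function of a bounded response on $[0,1]^d$, $d\ge2$, be Hölder continuous with known exponent $\beta\le1$ and known constant. Suppose that it has a single peak, in the sense that its superlevel sets are connected. We construct confidence cubes that cover all its maximizers with prescribed probability, simultaneously for all sample sizes and under every design distribution. At an interior peak of unknown order $q\ge2$, near which the design density is bounded above and below, their diameter is at most of order
$$\big(n\sqrt{\log n}\big)^{-\beta/(q(2\beta+2))}\quad(d=2),\qquad n^{-\beta/(q(2\beta+d))}\quad(d\ge3).$$
If, moreover, the noise is non-degenerate near the peak and the Hölder bound is not tight, no valid confidence set has a diameter of smaller order at that model. When a second peak has to be allowed for, the effective sample size drops to $n/\log n$.

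**1. Introduction.** Let $(X,Y)$ be a random vector with $X\in\chi=[0,1]^d$ and regression function
$$m(x)=E(Y\mid X=x).$$
We look for random sets that contain the maximizers of $m$ with a prescribed probability for each sample size $n$. Following Pflug [Pf03] and Vogel [Vo08], such sets are called universal confidence sets.

Sinotina and Vogel [SV12] proposed such sets for $d=1$, based on the Nadaraya–Watson estimator. Their construction needs bounds on the design density and on second derivatives. For a unique mode they take a neighbourhood of the estimated mode, whose radius also involves a known growth function. For several modes they take a relaxed solution set. Two questions remain. Which of these inputs are really needed? And how much is gained by knowing that there is only one peak?

On the line the gain is large. Tests of monotonicity locate the mode without any smoothness constant [DS01]. Cai, Chen and Zhu [CCZ24] obtain intervals that are optimal at every convex function, and Paul and Kuchibhotla [PK25] treat unimodal densities. In several dimensions, confidence regions for peaks have been obtained asymptotically for smooth functions [DNS22]. The standard finite-sample method for a Hölder class is the relaxed solution set of a uniformly accurate estimator. It has effective sample size $n/\log n$ and makes no use of a single peak.

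We answer both questions for $d\ge2$, bounded responses and Hölder exponents $\beta\le1$. Neither the design density nor the growth function has to be known, but some smoothness bound is indispensable. At regular peaks, knowing that there is a single peak raises the effective sample size to exactly $n$ for $d\ge3$ and to exactly $n\sqrt{\log n}$ for $d=2$. To our knowledge the optimal size of such confidence sets was not known for any $d\ge2$.

The reason for these rates is as follows. A single-peaked competitor of $m$ can move the mode only by running a ridge from the old peak to the new one. A ridge of height $\varepsilon$ has width at least of order $h=\varepsilon^{1/\beta}$, so one cell of side $h$ carries information $\mu=n\varepsilon^2h^d$. For $d\ge3$ a random ridge stays hidden while $\mu$ is a small constant. In the plane two random ridges meet at least about $\log n$ times. The competitor can cancel the first-order effect of its ridge by digging pits into it, after which each meeting costs $\mu^2$. The boundary is therefore $\mu^2\log n\asymp1$.

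Our methods are closest to work on detecting a path of Gaussian means in a lattice of size $N$. Arias-Castro, Candès, Helgason and Zeitouni [ACHZ08] showed that a directed planar path is detectable if its mean is much larger than $(\log N)^{-1/2}$. They showed that it is undetectable if the mean is much smaller than $(\log N)^{-1}(\log\log N)^{-1/2}$. Chatterjee and Zeitouni [CZ18] handled an unknown starting point by iterating a quadratic statistic. We adapt their iteration to unknown means off the path and to non-Gaussian noise. For $d\ge3$ we use the unpredictable paths of Benjamini, Pemantle and Peres [BPP98]. In the plane, the bounds for unpredictable paths [HM98, ACHZ08] lose logarithmic factors. We therefore construct a different random curve, keeping the idea of [HM98] that the direction should fluctuate on every scale.

Section 2 states the results. Section 3 constructs the confidence sets. Section 4 studies the random curve, and Section 5 proves the lower bound. Section 6 treats several peaks, and we close with the choice of the bandwidth.

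**2. Universal confidence sets (UCS).** Fix $d\ge2$, $0<\beta\le1$, $L>0$ and $0<\alpha<1/2$. Distances in $\chi$ and in lattices are measured in the maximum norm $\|\cdot\|$. The letters $c,C$ denote positive constants that may change from line to line.

A *model* is a law $P$ on $\chi\times[-1,1]$ together with a version $m$ of its regression function defined on all of $\chi$. It is *admissible* if

(A1) $|m(x)-m(x')|\le L\|x-x'\|^\beta$ for all $x,x'\in\chi$;

(A2) every set $\{m\ge t\}$ is connected.

The law of $X$ is arbitrary. We observe i.i.d. copies $(X_i,Y_i)$ of $(X,Y)$ and write $\Psi_0=\arg\max m$. A *UCS* is a sequence of random sets $C_n$, based on the first $n$ observations, such that $P(\Psi_0\subset C_n)\ge1-\alpha$ for every $n$ and every admissible model.

We measure the size of a UCS at models with a regular peak. For an interior point $x_0$, a cube $U\subset\chi$ centred at $x_0$, and numbers $q\ge2$, $b>0$, consider the following conditions.

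(R1) On $U$ the function $m$ is $C^1$, with $m(x_0)-m(x)\ge b\|x-x_0\|^q$ and $\|\nabla m(x)\|\le b^{-1}\|x-x_0\|^{q-1}$.

(R2) On $U$ the variable $X$ has a density $g$ with $b\le g\le b^{-1}$.

(R3) On $U$ we have $\sigma^2(x):=\operatorname{var}(Y\mid X=x)\ge b$, and (A1) holds with a constant $L'<L$.

An interior maximum of a $C^2$ function with negative definite Hessian satisfies (R1) with $q=2$. By (A2) and (R1), for small $\varepsilon$,
$$\{m\ge m(x_0)-\varepsilon\}\subset\{x:\|x-x_0\|\le(\varepsilon/b)^{1/q}\},\tag{2.1}$$
so $\Psi_0=\{x_0\}$. Put
$$\varepsilon_n=\big(n\sqrt{\log n}\big)^{-\beta/(2\beta+2)}\quad(d=2),\qquad \varepsilon_n=n^{-\beta/(2\beta+d)}\quad(d\ge3).$$

**Theorem 2.1 (Upper bound).** *There is a UCS, constructed from $d,\alpha,\beta,L$ and the data alone, with the following properties.*

*(a) For every admissible model, $P(\Psi_0\subset C_n\text{ for all }n)\ge1-\alpha$.*

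*(b) For every admissible model satisfying (R1) and (R2), $P(\operatorname{diam}C_n\le C\varepsilon_n^{1/q})\to1$, where $C=C(d,\beta,L,q,b)$.*

**Theorem 2.2 (Lower bound).** *Fix an admissible model satisfying (R1)–(R3), and let $\delta>0$. There is $c>0$ such that every UCS satisfies, at this model,*
$$\liminf_{n\to\infty}P\big(\operatorname{diam}C_n\ge c\,\varepsilon_n^{1/q}\big)\ge1-2\alpha-\delta .$$
*This remains true if coverage is required only for admissible models that have the same design distribution and a unique maximizer.*

The lower bound rests on the usual mixture argument. Assume (R1)–(R3) and put $L''=(L+L')/2$. Let $\Delta$ be continuous and supported in $U$, with $|\Delta|\le b/4$. Let $P_\Delta$ have $P$-density $1+\Delta(x)(y-m(x))/\sigma^2(x)$, which is at least $1/2$. This law has the same design as $P$ and regression function $m+\Delta$.

Write $\langle\Delta,\Delta'\rangle=\int\Delta\Delta' g/\sigma^2$. If $\Delta$ is random and $\Delta'$ is an independent copy, the likelihood ratio of the mixture $EP_\Delta^n$ has second moment $E(1+\langle\Delta,\Delta'\rangle)^n$. Hence the total variation distance satisfies
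$$\mathrm{TV}(EP_\Delta^n,P^n)^2\le E\exp\big(n\langle\Delta,\Delta'\rangle\big)-1 .\tag{2.2}$$

**Lemma 2.3.** *Let $\Delta$ take finitely many values, each with $\sup|\Delta|<b/4$. Suppose that each $m+\Delta$ satisfies (A2), has Hölder constant at most $L''$, and has a maximizer $x_\Delta$ in the interior of $U$ with $\|x_\Delta-x_0\|\ge R$. Then, under the weaker coverage requirement of Theorem 2.2,*
$$P(\operatorname{diam}C_n\ge R)\ge1-2\alpha-\mathrm{TV}(EP_\Delta^n,P^n).$$

*Proof.* For $\tau>0$ replace $m+\Delta$ by its maximum with the function $(m+\Delta)(x_\Delta)+\tau-L\|x-x_\Delta\|^\beta$. The result is admissible and has the unique maximizer $x_\Delta$. It differs from $m+\Delta$ by at most $\tau$, and only near $x_\Delta$.

Under the resulting mixture, $C_n$ contains a point at distance at least $R$ from $x_0$ with probability at least $1-\alpha$. Let $\tau\to0$ and transfer this event to $P$. Finally use $P(x_0\in C_n)\ge1-\alpha$. □

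**3. Construction of the confidence set.** We shall certify that no ridge leaves a cube around the estimated peak.

Put $p=20$. Let $e_v$ be independent and centred, with $\|e_v\|_p\le\sigma_v$. The inequalities of Burkholder and Minkowski give
$$\Big\|\sum_vc_ve_v\Big\|_p^2\le C\sum_vc_v^2\sigma_v^2,\qquad \Big\|\sum_{u\ne v}c_{uv}e_ue_v\Big\|_p^2\le C\sum_{u\ne v}c_{uv}^2\sigma_u^2\sigma_v^2 .\tag{3.1}$$
Call a random variable $T$ *tame* if $ET\ge0$ and $\|T-ET\|_p\le(1+ET)^{2/3}$. A *chain* is a sequence of distinct lattice sites, or grid boxes, in which successive members are neighbours, possibly diagonally.

On a square of $3M\times3M$ sites of $\mathbb Z^2$, let $K(u,v)=1/\|u-v\|$ if $u\neq v$ and $u\equiv v\pmod 5$ coordinatewise, and let $K(u,v)=0$ otherwise. Given variables $T_v$, define
$$T=w\sum_{u,v}K(u,v)T_uT_v,\qquad w=\frac{\kappa}{M\sqrt{\log M}},\tag{3.2}$$
where $\kappa$ is a small absolute constant.

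**Lemma 3.1.** *Let $M$ be large. Let the $T_v$ be tame, independent within each residue class modulo 5, with means $\theta_v\le2M^{1/4}$. Then $T$ is tame and $ET\le M^2\max_v\theta_v^2$. If $\theta_v\ge\nu$ along a chain of $M$ sites, then $ET\ge c\nu^2\sqrt{\log M}$.*

*Proof.* We have $\theta:=ET=w\sum K(u,v)\theta_u\theta_v$, and
$$\sum_vK(u,v)\le CM,\qquad\sum_vK(u,v)^2\le C\log M .$$
This gives the upper bound on $\theta$.

For dyadic $r\in[50,M]$, cut the chain into runs of $r$ sites. Each full run contains at least $r^2/25-r\ge r^2/50$ ordered pairs of distinct congruent sites, all within distance $r$. So the chain contains at least $Mr/100$ such pairs. Summing over $r$ with weights $1/r$ shows that $\sum K\ge cM\log M$ along the chain. This gives the lower bound.

It remains to prove tameness. Put $B=2M^{1/4}$, $s=\sum\theta_v$, $s_2=\sum\theta_v^2\le Bs$, and $\xi_u=\sum_vK(u,v)\theta_v$. Distinct congruent sites have $K\ge1/(3M)$, so $s^2/25\le3M\theta/w+Bs$. For large $M$ it follows that
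$$s\le M^{1.1}(1+\theta)^{1/2},\qquad s_2\le2M^{1.35}(1+\theta)^{1/2}.$$
Applying (3.1) in each residue class,
$$\|T-\theta\|_p^2\le Cw^2\Big[\sum_u\xi_u^2+\sum_u\theta_u^2\xi_u^2+\sum_{u,v}K(u,v)^2(1+\theta_u^2)(1+\theta_v^2)\Big].$$
For $v\ne v'$, every $u$ is at distance at least $\|v-v'\|/2$ from one of them. Hence $\sum_uK(u,v)K(u,v')\le CMK(v,v')$. The three terms are bounded as follows, with $C$ independent of $\kappa$:
$$w^2\sum\xi_u^2\le C(wM\theta+\kappa^2s_2/M^2)\le C\kappa(1+\theta),$$
$$w^2\sum\theta_u^2\xi_u^2\le wB\,\theta\max_u\xi_u\le C\kappa B\sqrt{s_2}\,\theta/M\le C\kappa(1+\theta)^{5/4},$$
$$w^2\sum K^2(1+\theta_u^2)(1+\theta_v^2)\le C(\kappa^2+\kappa^2s_2/M^2+wB^2\theta)\le C\kappa(1+\theta).$$
For small $\kappa$ their total is at most $(1+\theta)^{4/3}$. □

Let $h=2^{-j}$. *Cells* are the half-open dyadic cubes of side $h$. Suppose that each cell $v$ carries a variable $T_v$. We now define *blocks* and a test for each block. For a grid box $B$, let $B^*$ be the concentric box with five times the side. The constant $A$ is fixed in Lemma 3.2.

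For $d\ge3$, a block $B$ is a cell. It *passes* if $T_B\le A/2$. We put $\nu_j=A$.

For $d=2$, put $\nu_j=A/\sqrt j$. Let $S$ be the largest integer with $4^S\le j/10$, and let
$$M_s=2^{2^{2S-s}},\qquad\tau_s=M_{s+1}^{1/4}.$$
The 0-boxes are the cells. For $1\le s\le S$, group the $(s-1)$-boxes into squares of size $M_s\times M_s$, called $s$-boxes. For an $s$-box $B$, define $T_B$ by (3.2) with $M=M_s$, using the $(s-1)$-boxes in $B$ and in its eight neighbours. By induction, $T_B$ depends only on the cells in $B^*$. Thus congruent boxes use disjoint sets of cells.

Blocks are the $S$-boxes. Their side is at most $M_1^2h\le h^{9/10}$. A block $B$ *passes* if $T_{B'}\le\tau_s$ for every $s$-box $B'$, $0\le s\le S$, that enters the computation of $T_B$, including $B$ itself. For each $s$ there are at most $25M_{s+1}^4$ such boxes.

**Lemma 3.2.** *For each $\delta_0>0$ there is $A$ such that the following holds for all large $j$. Let the cell variables in $B^*$ be independent and tame, with means $\theta_v$.*

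*(a) If all $\theta_v\le h^{1/10}$, the block $B$ passes with probability at least $1-\delta_0$.*

*(b) Let $\Gamma$ be a connected set of diameter at least $h^{4/5}$ that meets $B$. If $\theta_v\ge\nu_j$ for every cell in $B^*$ that meets $\Gamma$, then $B$ passes with probability at most $\delta_0$.*

*Proof.* For $d\ge3$ both claims follow from Markov's inequality with $A$ large. Let $d=2$.

(a) We have $h^{1/10}\le M_1^{-2}$. By Lemma 3.1 and induction, all $s$-boxes involved have tame statistics with means at most $M_{s+1}^{-2}$. The failure probability is at most
$$C\sum_{s\le S}M_{s+1}^4\tau_s^{-20}\le C/M_{S+1},$$
which tends to zero.

(b) Suppose first that every $s$-box involved has mean at most $2\tau_s$, for all $s\le S$. Then Lemma 3.1 applies at every stage.

If an $s$-box meets $\Gamma$, there is a chain of $M_s$ boxes of stage $s-1$ that starts inside it and consists of boxes meeting $\Gamma$. This chain stays within the box and its eight neighbours.

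Let $y_s$ be $\sqrt{\log M_{s+1}}$ times the smallest mean among the $s$-boxes that are involved and meet $\Gamma$. Since $\log M_{s+1}=\frac12\log M_s$, the lemma gives $y_s\ge c'y_{s-1}^2$. Also $y_0\ge cA$. Choose $A$ so that $c'y_0\ge2$. Then
$$c'y_S\ge2^{2^S}\ge M_{S+1}.$$
For large $j$ this contradicts $y_S\le2\tau_S\sqrt{\log M_{S+1}}$.

Hence there is a smallest $s$ for which some $s$-box involved has mean $\theta>2\tau_s$. By minimality, its statistic is tame. The probability that it is at most $\tau_s$ is bounded by $C\theta^{-p/3}\le CM_{S+1}^{-5/3}$. □

Put $\ell=j^2$. Consider $\ell$ distinct blocks and independent cell variables. Attach to each block $B$ an event of probability at most $\delta_0$ that depends only on the cells in $B^*$. Any $\ell/2$ of the blocks include at least $\ell/(2\cdot5^d)$ with disjoint $B^*$. We fix $\delta_0=\delta_0(d)$ so small that
$$P(\text{at least }\ell/2\text{ of the events occur})\le2^\ell\delta_0^{\ell/(2\cdot5^d)}\le e^{-\ell}3^{-d\ell}.\tag{3.3}$$

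We now bring in the data. *Pilot cells* are the dyadic cubes in $\chi$ of side $H=2^{\lceil j/4\rceil}h\asymp h^{3/4}$. For a pilot cell $Q$, let $\hat m_Q$ be the mean of the first $k'=\lceil h^{-2\beta-1/4}\rceil$ odd-indexed responses with $X_i\in Q$. For a cell $v\subset Q$, put $\hat m_v=\hat m_Q$.

Let $k=\lceil\nu_jh^{-2\beta}/\kappa_0\rceil$, where $\kappa_0$ is a small absolute constant. Let $Y_v'$ and $Y_v''$ be the means of the first $k$ and the next $k$ even-indexed responses with $X_i\in v$. Define
$$T_v=\kappa_0k\,(Y_v'-\hat m_v)(Y_v''-\hat m_v).\tag{3.4}$$
We regard these quantities as functions of the infinite sequence of observations. Each becomes *available* once enough observations have arrived. Write $m_v=E(Y\mid X\in v)$, and define $m_Q$ in the same way.

**Lemma 3.3.** *Given the odd-indexed observations, the variables $T_v$ of cells with positive probability are independent and tame, with means $\theta_v=\kappa_0k(m_v-\hat m_v)^2$.*

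*Proof.* The successive observations falling into disjoint cells form independent i.i.d. samples from the conditional laws. This gives the independence and the mean. By (3.1), $\sqrt k\,\|Y_v'-m_v\|_p\le C_0$ for an absolute constant $C_0$. Therefore
$$\|T_v-\theta_v\|_p\le2C_0\sqrt{\kappa_0\theta_v}+\kappa_0C_0^2\le\sqrt{1+\theta_v}$$
as soon as $\kappa_0C_0^2\le1/16$. □

Fix $j\ge j_0$ and a pilot cell $Q$ with $\hat m_Q$ available. A block $B$ is *$Q$-low* at time $n$ if all of the following hold:

- $B^*\subset\chi$, and $T_v$ is available for all $v\subset B^*$;
- $\hat m_v\le\hat m_Q-(L+2)h^\beta$ for all $v\subset B^*$;
- $B$ passes.

Let $W$ be a closed cube concentric with $Q$, of dyadic radius $r\in[4H,1]$. We call $W$ *sealed* if every chain of $\ell$ blocks whose first block meets $\partial W$ contains more than $\ell/2$ blocks that are $Q$-low.

**The set $C_n$ is the intersection of $\chi$ with a smallest sealed cube, over all $j\ge j_0$, $Q$ and $r$.** If no cube is sealed, $C_n=\chi$.

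*Proof of Theorem 2.1.* (a) Let $\mathcal E_j$ be the event that $|\hat m_Q-m_Q|\le h^{\beta+1/16}$ for all pilot cells of positive probability. By Hoeffding's inequality,
$$P(\mathcal E_j^c)\le2h^{-d}\exp(-h^{-1/8}/2).$$
Condition on the odd-indexed observations, assume $\mathcal E_j$, and fix $Q$ and $W$ with $\Psi_0\not\subset W$.

The set $\Gamma=\{m\ge\hat m_Q-h^\beta\}$ meets $Q$, contains $\Psi_0$, and is connected. It therefore meets $\partial W$ and has diameter at least $3H\ge h^{4/5}$. Since $\ell h^{9/10}=o(h^{4/5})$, we can fix a chain of $\ell$ blocks that meet $\Gamma$, the first of which meets $\partial W$.

A block $B$ of this chain can become $Q$-low only if $B^*\subset\chi$, all its cells have positive probability, and the inequality for $\hat m_v$ holds. In that case every cell $v\subset B^*$ that meets $\Gamma$ satisfies
$$m_v\ge\hat m_Q-(L+1)h^\beta\ge\hat m_v+h^\beta,$$
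so $\theta_v\ge\nu_j$. By Lemma 3.2(b) and (3.3), $W$ is ever sealed with probability at most $e^{-j^2}$.

Thus the probability that some cube not containing $\Psi_0$ is ever sealed is at most
$$\sum_{j\ge j_0}2^{jd}\Big(2\exp(-2^{j/8}/2)+(j+1)e^{-j^2}\Big).$$
We choose $j_0$ so large that this is at most $\alpha$ and the preceding lemmas apply.

(b) Take the largest $j$ with $nbh^d\ge12k$. Then $h^\beta\asymp\varepsilon_n$, and for large $n$ also $nbH^d\ge12k'$. By Chernoff's bound, all statistics of cells and pilot cells inside $U$ are available at time $n$ with probability tending to one.

Assume $\mathcal E_j$, and let $Q$ contain $x_0$. Since $H^q=o(h^\beta)$, we have $\hat m_Q\ge m(x_0)-2h^\beta$. Let $r$ be the smallest dyadic number with
$$b(r/2)^q\ge(L+5)h^\beta .$$
Then $r\asymp h^{\beta/q}\ge h^{1/2}$.

For large $n$, all cells and pilot cells involved in the sealing of $W$ lie in the region $r/2\le\|x-x_0\|\le2r$. There
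$$\hat m_v\le m(x_0)-(L+4)h^\beta\le\hat m_Q-(L+2)h^\beta .$$
On each pilot cell in this region, $m$ oscillates by at most $Cr^{q-1}H\le Ch^{\beta+1/4}$. Hence $|m_v-\hat m_v|\le2h^{\beta+1/16}$ and
$$\theta_v\le Ch^{1/8}\le h^{1/10}.$$
There are at most $Ch^{-d}3^{d\ell}$ chains to consider. By Lemma 3.2(a) and (3.3), the probability that half the blocks of one of them fail is at most $Ch^{-d}e^{-j^2}$, which tends to zero. So $W$ is sealed, and $\operatorname{diam}C_n\le2r$, with probability tending to one. □

**4. A random curve that is hard to meet.** In this section the plane is $\mathbb C$ with the Euclidean distance. Fix $N\ge2$, and put $J=\lceil\log_2N\rceil$ and $a=J^{-1/2}$. We construct a curve from $0$ to $N$ that turns by a random angle of order $a$ on every scale.

For $i\in\mathbb Z$ let
$$t_i=(1+e^{-i/100})^{-1},\qquad\rho_i=t_{i+1}-t_i,\qquad a_i=\min(1,a\rho_i^{-1/4})\ge a .$$
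Then $\rho_i\asymp e^{-|i|/100}\asymp\min(t_i,1-t_i)$ and $\rho_i\le1/400$. Also $\rho_i\le\min(t_i,1-t_{i+1})/50$, and neighbouring $\rho_i$ differ by at most two per cent.

A *generator* is a sequence of independent points $V_i$, uniform on the rectangles
$$|\operatorname{Re}z-t_i|\le\rho_i/10,\qquad|\operatorname{Im}z|\le a_i\rho_i/100 .$$
Put $Z_i=V_{i+1}-V_i$ and $S_i(w)=V_i+Z_iw$. Since $\sum\operatorname{Re}Z_i=1$ and $\sum\rho_ia_i^2\le Ca^2$,
$$\rho_i/2\le|Z_i|\le5\rho_i/4,\qquad|\arg Z_i|\le a_i/30,\qquad1\le\sum_i|Z_i|\le1+Ca^2.\tag{4.1}$$
Define
$$D^\circ=\{w:|\operatorname{Im}w|<\min(\operatorname{Re}w,1-\operatorname{Re}w)\},\qquad D=\overline{D^\circ}\cap\{|\operatorname{Im}w|\le a\},$$
$$B_i=\{z:\ t_i-\rho_i\le\operatorname{Re}z\le t_{i+1}+\rho_i,\ |\operatorname{Im}z|\le2a_i\rho_i\}.$$
The set $S_i(D^\circ)$ lies in $D^\circ$, between the vertical lines through $V_i$ and $V_{i+1}$. Moreover $S_i(D)\subset B_i\subset D$.

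A *piece* is a similarity $P$, with dilation factor $|P|$ and rotation angle $\arg P$. The root is $w\mapsto Nw$. A piece of generation less than $J$ has children $P_i=P\circ S_i$, formed with a fresh independent generator. Pieces of generation $J$ are *leaves*, and they satisfy $|P|\le1/2$.

For a leaf, $\gamma_P$ is the segment from $P(0)$ to $P(1)$. For any other piece, $\gamma_P$ is the concatenation of the curves $\gamma_{P_i}$ together with the two endpoints. Then $\gamma_P\subset P(D)$, and its length is at most $(1+Ca^2)^J|P|\le C|P|$. Let $\gamma$ be the curve of the root.

**Lemma 4.1.** *For every realization, the 6-neighbourhood of $\gamma$ has area at most $Cr$ in every disc of radius $r>0$.*

*Proof.* The claim is trivial for $r\le1$. Each point of the neighbourhood has length at least 1 of $\gamma$ within distance 7. By Fubini's theorem it suffices to show that $\gamma$ has length at most $Cr$ in each disc of radius $r\ge1$. We may assume $r<N$.

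Call a piece large if $|P|>r$. Up to countably many points, $\gamma$ is covered by the curves of the non-large children of large pieces. For one large piece, these children have total length at most $Cr$, because the $\rho_i$ decay geometrically.

Suppose one of these children meets the disc. Moving from it towards the middle of its parent, we find a child of size in $[cr,r]$ within distance $Cr$ of the disc. The rhombi $P(D^\circ)$ of two pieces are disjoint unless one descends from the other, and sizes at least halve in each generation. By comparison of areas there are only boundedly many such children, hence only boundedly many such parents. □

Put
$$\varphi(s)=1+\frac1{a\sqrt{1+\log^+(1/s)}} .$$
In the next two lemmas, $Q$ ranges over the identity map and its descendants of generation less than $J$. The set $\Theta$ is an arc of the circle of length $\psi\ge a$.

**Lemma 4.2.** *For $0<s\le1$,*
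$$E\sum_Q|Q|\,\mathbf 1\{s/2<|Q|\le s,\ \arg Q\in\Theta\}\le C\psi\varphi(s).$$

*Proof.* Let $z_0=E\sum|Z_i|$. Let $\zeta_1,\zeta_2,\dots$ be i.i.d. with $Ef(\zeta)=z_0^{-1}E\sum|Z_i|f(Z_i)$. By (4.1), $z_0^J\le C$.

Since $|\zeta|\le1/2$, at most one index $l$ satisfies $s/2<|\zeta_1\cdots\zeta_l|\le s$. The left side is therefore at most $C$ times the probability that such an $l$ exists and $\Phi=\arg(\zeta_1\cdots\zeta_l)\in\Theta$.

We have $E|\zeta|^{-1/2}\le C$. So for $l_0=\lfloor c\log(1/s)\rfloor$ with $c$ small,
$$P(|\zeta_1\cdots\zeta_{l_0}|\le s)\le s^{1/4}\le C\psi\varphi(s).$$
It remains to treat $l>l_0$. We may assume $l_0\ge1$ and $\psi\le1$, since otherwise the claim is trivial.

Condition on all the moduli $|\zeta_i|$ and all the absolute arguments $\alpha_i=|\arg\zeta_i|$. This determines $l$. The law of $\zeta$ is invariant under conjugation, so the signs of the arguments remain independent and uniform. Majorizing the indicator of $\Theta$ by a Fejér kernel bounds the conditional probability of $\Phi\in\Theta$ by
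$$C\psi\sum_{|k|\le1/\psi}\ \prod_{i\le l_0}|\cos k\alpha_i| .$$
The child with index 0 shows that $\alpha_1\in[a/1000,a]$ with probability at least $c$. Hence $E|\cos k\alpha_1|\le e^{-ck^2a^2}$ for $|k|\le1/a$. Taking expectations gives the bound $C\psi(1+1/(a\sqrt{l_0}))\le C\psi\varphi(s)$. □

Let $\omega_i$ be the uniform measure of mass $\rho_i$ on $B_i$. Its density is $1/(12a_i\rho_i)$. Put $\omega=\sum\omega_i$. For a piece $P$, let $\omega_P$ and $\omega_{P,i}$ be $|P|$ times the images of $\omega$ and $\omega_i$ under $P$. Define a measure on $D\times D$ by
$$\Pi=E\sum_Q\sum_{i<l}\omega_{Q_i}\otimes\omega_{Q_l}.$$

**Lemma 4.3.** *For all $r>0$,*
$$\Pi\{(w,w'):|w-w'|\le r,\ \arg(w'-w)\in\Theta\}\le Cr\psi\varphi(r).$$

*Proof.* We may assume $r\le1$. Let $\Pi_1$ be the contribution of the identity map.

Suppose $w\in S_i(D)$ and $w'\in S_l(D)$, with $i<l$ and $|w-w'|\le x$. Then both points lie within distance $x$ of the vertical line through $V_{i+1}$. The measure $\omega$ gives mass at most $Cx$ to the $x$-neighbourhood of $\{0,1\}$. Therefore this vertical strip has $\omega_{S_i}$-mass at most $C\min(x,\rho_i)$. It has mass at most $Cx$ under $\sum_{l>i}\omega_{S_l}$, since the children inside the strip have total size at most $Cx$ and at most one further child enters it. Summing over $i$,
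$$\Pi_1\{|w-w'|\le x\}\le C\min(1,x^{3/2}).$$

The generator of $Q$ is independent of $Q$, so $Q$ contributes $|Q|^2$ times the image of $\Pi_1$. Apply Lemma 4.2 for each fixed $(w,w')$, with a rotated arc. The measure in question is at most
$$C\sum_{s\le1\text{ dyadic}}s\,\psi\,\varphi(s)\min\big(1,(r/s)^{3/2}\big).$$
Now $\varphi(s)\le\varphi(r)$ for $s\le r$, and $\varphi(s)\le\varphi(r)\sqrt{1+\log(s/r)}$ for $s>r$. So the sum is at most $Cr\psi\varphi(r)$. □

**Theorem 4.4.** *Let $F\subset\mathbb C$ be closed. Suppose that its closed 1-neighbourhood $F^+$ has area at most $A_0r$ in every disc of radius $r>0$. Then, with constants depending only on $A_0$,*
$$E\exp\big(\lambda\operatorname{len}(\gamma\cap F)\big)\le1+C\lambda\log N\qquad\text{for }0\le\lambda\le c/\log N .$$

*Proof.* For a piece $P$, put
$$u(P)=E\big[e^{\lambda\operatorname{len}(\gamma_P\cap F)}\mid P\big]-1 .$$
All expectations below are conditional on the piece under discussion. We have $\omega_{P,i}(F^+)\le\min(\rho_iN,C/a_i)$ and $1/a_i\le1+\rho_i^{1/4}/a$. At most $CJ$ indices satisfy $\rho_i\ge1/N$. Hence
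$$\omega_P(F^+)\le CJ.\tag{4.2}$$
It therefore suffices to prove, for a constant $\Lambda\ge2$ and for $\Lambda^2\lambda J$ small enough, that
$$u(P)\le\Lambda\lambda\,\omega_P(F^+)\quad\text{for all pieces }P.\tag{4.3}$$
We use backward induction on the generation. If the segment of a leaf meets $F$, then $P(D)\subset F^+$ and $u(P)\le2\lambda|P|=2\lambda\omega_P(F^+)$. Otherwise $u(P)=0$. Now let $P$ be a non-leaf, and assume (4.3) for all later generations.

*Step 1: one point.* For fixed $w\in D$, the point $S_i(w)=(1-w)V_i+wV_{i+1}$ lies in $B_i$ and has density at most $C/(a_i\rho_i^2)$. Consequently
$$E\,\omega_{P_i}\le C\omega_{P,i},\qquad E\operatorname{len}(\gamma_{P_i}\cap F)\le C\omega_{P,i}(F^+).\tag{4.4}$$
The same bounds hold for every other non-leaf piece.

*Step 2: expansion.* Let $P'$ be $P$ or one of its non-leaf descendants, and put $u_i=u(P'_i)$. Then $1+u(P')=E\prod_i(1+u_i)$. By (4.2)–(4.4), $u_i\le1$ and $\sum Eu_i\le1$.

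The variable $u_i$ depends only on $V_i$ and $V_{i+1}$. Separating even and odd indices and using the Cauchy–Schwarz inequality gives $E\prod(1+u_i)\le e^{3/2}$. We use the inequalities
$$\prod_i(1+u_i)-1\le\sum_iu_i\prod_{i'\ne i}(1+u_{i'}),$$
$$\prod_i(1+u_i)-1-\sum_iu_i\le\sum_{i<l}u_iu_l\prod_{i'\ne i,l}(1+u_{i'}).$$
Bound the factors with $i'$ adjacent to $i$ or $l$ by 2. The remaining factors are independent of $u_i$ and $u_l$. We obtain
$$u(P')\le C\sum_iEu_i,\qquad u(P')\le\sum_iEu_i+C\sum_{i<l}Eu_iu_l .\tag{4.5}$$

Iterate the second inequality from $P_i$ down to the leaves, and insert (4.3) in the quadratic terms. Together with (4.4), this gives
$$Eu(P_i)\le C\lambda\,\omega_{P,i}(F^+)+C\Lambda^2\lambda^2\,\Pi_{P,i}(F^+\times F^+),\tag{4.6}$$
where $\Pi_{P,i}$ is the expectation of $|P_i|^2$ times the image of $\Pi$ under $P_i\times P_i$.

*Step 3: two points.* For $w\ne w'$, the linear map $(V_i,V_{i+1})\mapsto(z,z')=(S_i(w),S_i(w'))$ has real Jacobian $|w-w'|^2$. So $(z,z')$ has density at most $C(a_i\rho_i^2)^{-2}|w-w'|^{-2}$.

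Put $x=|z-z'|$. By (4.1), this density vanishes unless $z\in B_i$, $x\le2\rho_i$, $|w-w'|\asymp x/\rho_i$, and $\arg(w'-w)$ is within $a_i/30$ of $\arg(z'-z)$. Apply Lemma 4.3 with $\psi=a_i$. When $P$ is the identity, the density of $\Pi_{P,i}$ is at most
$$C\rho_i^2\cdot\frac1{a_i^2\rho_i^4}\cdot\frac{\rho_i^2}{x^2}\cdot\frac{x}{\rho_i}\,a_i\,\varphi(x/\rho_i)\,\mathbf 1_{B_i}(z)=C\,\frac{\mathbf 1_{B_i}(z)}{a_i\rho_i}\cdot\frac{\varphi(x/\rho_i)}{x}.$$
For general $P$, put $\rho=\rho_i|P|\le2^J$. By scaling, the density is at most that of $\omega_{P,i}$ at $z$, multiplied by $Cx^{-1}\varphi(x/\rho)\mathbf 1\{x\le2\rho\}$.

Integrate this factor over $z'\in F^+$ in dyadic annuli around $z$. The integral is at most
$$C\sum_{k\ge0}\varphi(2^{-k})\min(1,2^{-k}\rho)\le C\big(J+\sqrt J/a\big)\le CJ .$$
Thus $\Pi_{P,i}(F^+\times F^+)\le CJ\,\omega_{P,i}(F^+)$.

Insert this in (4.6) and use the first inequality of (4.5):
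$$u(P)\le C_1\lambda(1+\Lambda^2\lambda J)\,\omega_P(F^+).$$
Here $C_1\ge1$ does not depend on $\Lambda$. Taking $\Lambda=2C_1$ closes the induction. □

**5. Hidden ridges.** Fix a model as in Theorem 2.2. Given a small $h$, put
$$\varepsilon=c_1h^\beta,\qquad R=c_2\varepsilon^{1/q},\qquad t^*=m(x_0)+\varepsilon .$$
The constant $c_1$ is small in terms of $L-L'$. By (R1), we can choose $c_2$ so that
$$\varepsilon\le t^*-m\le2\varepsilon,\qquad\|\nabla m\|\le C\varepsilon/R\qquad\text{on }\{\|x-x_0\|\le3R\}.\tag{5.1}$$
Note that $R/h\ge ch^{-1/2}$.

We first treat the plane. Let $N=\lfloor R/(3h)\rfloor$, and let $\gamma$ be the curve of Section 4. Let $\pi$ be the set of $z\in\mathbb Z^2$ whose closed unit square, centred at $z$, meets $\gamma$. This set is connected through nearest neighbours and contains $(0,0)$ and $(N,0)$.

The *tile* of $z\in\mathbb Z^2$ consists of the nine nodes $x_0+h(3z+e)$, $e\in\{-1,0,1\}^2$. In each tile of $\pi$, independently, choose one node uniformly and call it a *pit*. Define
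$$\vartheta=-8\ \text{ at pits},\qquad\vartheta=1\ \text{ at the other nodes of tiles of }\pi,\qquad\vartheta=0\ \text{ at all remaining nodes}.$$
Extend $\vartheta$ bilinearly to the grid squares, and put
$$\Delta=(t^*-m)\vartheta,\qquad f=m+\Delta .$$
Then $|\Delta|\le16\varepsilon$, and $\Delta$ has Lipschitz constant at most $C\varepsilon/h$. So $f$ has Hölder constant at most $L''$ when $c_1$ is small.

Let $G$ consist of the nodes with $\vartheta=1$ and the grid edges between them. A tile remains connected after one node is removed. Two adjacent tiles are joined by three disjoint edges, of which pits destroy at most two. Hence $G$ is connected. We have $f\le t^*$, with equality on $G$, and $G$ contains a point at distance at least $R/2$ from $x_0$.

**Lemma 5.1.** *Put $\mu=n\varepsilon^2h^2$. If $\mu^2\log N\le c$, then $E\exp(n\langle\Delta,\Delta'\rangle)\le1+C\mu^2\log N$.*

*Proof.* Write $\Delta=\sum_{z\in\pi}\Delta_z$, where $\Delta_z$ comes from the nodes of tile $z$. Given $\pi$, these functions are independent. They have mean zero at every point, since $\frac89\cdot1-\frac19\cdot8=0$.

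We have $|n\langle\Delta_z,\Delta'\rangle|\le C\mu$, and this quantity vanishes unless $z$ is within distance 1 of $\pi'$. Let $I$ be the number of such $z\in\pi$. Hoeffding's lemma gives
$$E\big[e^{n\langle\Delta,\Delta'\rangle}\mid\pi,\pi',\Delta'\big]\le e^{C\mu^2I}.$$
For each such $z$, the Euclidean disc of radius 2 around $z$ contains length at least 1 of $\gamma$. This disc lies in the closed 5-neighbourhood $F$ of $\gamma'$. Hence $I\le C\operatorname{len}(\gamma\cap F)$. Condition on $\gamma'$, and apply Lemma 4.1 and Theorem 4.4. □

The function $f$ may have small spurious peaks. We remove them by the operation known in image analysis as greyscale reconstruction. Let $\tilde f(x)$ be the supremum, over all paths in $\chi$ from $x$ to $G$, of the minimum of $f$ along the path.

**Lemma 5.2.** *The function $\tilde f$ satisfies (A2), has Hölder constant at most $L''$, and attains its maximum $t^*$ on $G$. Moreover $0\le f-\tilde f\le C\varepsilon h/R$, and $\tilde f=f$ wherever $m\le m(x_0)-17\varepsilon$.*

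*Proof.* Clearly $\tilde f\le f$, and $\tilde f=t^*$ on $G$. Prefixing a straight segment to a path shows that $\tilde f(x')\ge\tilde f(x)-L''\|x-x'\|^\beta$.

For $t<t^*$, the set $\{\tilde f>t\}$ is the path component of $\{f>t\}$ that contains $G$. Every nonempty set $\{\tilde f\ge t\}$ is a decreasing intersection of closures of such sets. It is therefore connected.

Let $\mathcal T$ be the union of the closed grid squares having a corner in a tile of $\pi$. It contains $x_0$ and the support of $\vartheta$. We claim that each $x\in\mathcal T$ is joined to $G$ by a path of length at most $Ch$ along which $\vartheta\ge\vartheta(x)$.

By bilinearity, we can first move horizontally and then vertically to a corner of the square without decreasing $\vartheta$. If this corner lies in $G$, we are done. If it is a pit, we step to a neighbour in the same tile. Otherwise its tile is outside $\pi$ but touches a tile of $\pi$. We then walk through nodes of value 0 to a side of a tile of $\pi$, and enter by an edge that does not end in the pit. This proves the claim.

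Now $t^*-f=(t^*-m)(1-\vartheta)$ and $0\le1-\vartheta\le9$. By (5.1), along this path
$$f\ge f(x)-C\varepsilon h/R\qquad\text{and}\qquad f\ge m(x_0)-17\varepsilon .$$
So both lower bounds hold for $\tilde f(x)$ when $x\in\mathcal T$.

Finally let $x\notin\mathcal T$ and $t<m(x)=f(x)$. By (A2), $x$ and $x_0$ lie in the same component of the relatively open set $\{m>t\}$. So they are joined by a path in that set. Stop the path at its first point $x'$ in $\mathcal T$. Up to and including $x'$ we have $f=m$, so $\tilde f(x)\ge\min(t,\tilde f(x'))$. Letting $t\uparrow m(x)$ proves both remaining assertions. □

*Proof of Theorem 2.2.* Let $\eta>0$ be small. The constants $C$ below do not depend on $\eta$ or $n$.

For $d=2$, take
$$h=\big(\eta/(n\sqrt{\log n})\big)^{1/(2\beta+2)} .$$
Then $\mu=c_1^2\eta/\sqrt{\log n}$, and $\log N\le\log n$ for large $n$. By Lemma 5.1 and (2.2),
$$\mathrm{TV}(EP_\Delta^n,P^n)\le C\eta .$$
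Put $\tilde\Delta=\tilde f-m$. By Lemma 5.2 and (2.1), $\Delta-\tilde\Delta$ is supported in a square of side $CR$, and
$$n\int(\Delta-\tilde\Delta)^2\le Cn(\varepsilon h/R)^2R^2=C\mu\to0 .$$
The $P$-densities are at least $1/2$. Hence the $\chi^2$-divergence between $P_{\tilde\Delta}^n$ and $P_\Delta^n$ is at most $e^{C\mu}-1$, uniformly in $\Delta$. Apply Lemma 2.3 to $\tilde\Delta$, with $R/2$ in place of $R$, and choose $\eta$ with $C\eta\le\delta$. Since $R\asymp\varepsilon_n^{1/q}$ for fixed $\eta$, this proves the planar case.

For $d\ge3$, take $h=(\eta/n)^{1/(2\beta+d)}$. We use [BPP98, Theorem 1.3 and its proof]. There is a law on oriented paths from the origin in $\mathbb Z^3$ such that the number $I$ of common vertices of two independent paths satisfies $P(I\ge k)\le Ce^{-ck}$ for all $k$.

Embed $\mathbb Z^3$ in $\mathbb Z^d$. Take the first $\lfloor R/h\rfloor$ steps of such a path, scale them by $h$, and start them at $x_0$. Call the resulting polygon $\Gamma$, and put
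$$m+\Delta=\max\big(m,\ t^*-L''\operatorname{dist}(\cdot,\Gamma)^\beta\big).$$
Every nonempty superlevel set is a union of at most two connected sets containing $x_0$, so (A2) holds. The endpoint of $\Gamma$ is a maximizer at distance at least $R/4$ from $x_0$.

By (5.1), $\Delta(x)\ne0$ forces $(L''-L')\operatorname{dist}(x,\Gamma)^\beta<2\varepsilon$. For small $c_1$ this means $\operatorname{dist}(x,\Gamma)<h/4$. Also $0\le\Delta\le2\varepsilon$. Such tubes around two lattice edges intersect only if the edges share a vertex. Therefore
$$n\langle\Delta,\Delta'\rangle\le Cn\varepsilon^2h^dI\le C\eta I .$$
Since $Ee^{C\eta I}\to1$ as $\eta\to0$, uniformly in $n$, (2.2) and Lemma 2.3 finish the proof. □

**Remark 5.3.** Some smoothness bound is necessary when $d\ge2$. Suppose $C_n$ is valid for every value of $L$. Take an admissible model with an absolutely continuous design, $\max m<1$, and a maximizer $x_0$. Then $P(x\in C_n)\ge1-\alpha$ for every $x\in\chi$ and every $n$.

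Indeed, choose $t\in(\max m,1)$. The function $\max\big(m,\ t-L\operatorname{dist}(\cdot,[x_0,x])^\beta\big)$ is single-peaked and is maximal at $x$. It differs from $m$ on a set whose volume tends to zero as $L\to\infty$. The conditional law of $Y$ needs to be changed only on that set. This observation is in the spirit of Donoho [Do88].

**6. The multimodal regression function.** For comparison we record what happens without (A2). The argument is standard. Put $\varepsilon_n^*=(\log n/n)^{\beta/(2\beta+d)}$.

**Proposition 6.1.** *Suppose coverage is required for all models that satisfy (A1) and whose superlevel sets have at most two components. At every admissible model satisfying (R1)–(R3), there is $c>0$ such that every such confidence set has*
$$\liminf_{n\to\infty}P\big(\operatorname{diam}C_n\ge c(\varepsilon_n^*)^{1/q}\big)\ge1-2\alpha .$$

*Proof.* Use the notation of Section 5 with $h=(\eta\log n/n)^{1/(2\beta+d)}$. There are at least $c/h$ points $z$ that are $h$-separated and satisfy $R/2\le\|z-x_0\|\le R$. Choose one uniformly, and put
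$$m+\Delta=\max\big(m,\ t^*-L''\|\cdot-z\|^\beta\big).$$
Different choices give perturbations with disjoint supports. So the right side of (2.2) is at most $Chn^{C\eta}$, which tends to zero for small $\eta$. Conclude as in Lemma 2.3. □

If the design density is bounded below on all of $\chi$, a relaxed solution set attains this order. Use cells of side about $(\log n/n)^{1/(2\beta+d)}$. Form simultaneous Hoeffding intervals for the cell means at level $1-\alpha/n$, and widen them by the Hölder bias. Keep the cells whose upper limit is at least the largest lower limit. With probability tending to one, the result lies in $\{m\ge\max m-C\varepsilon_n^*\}$.

**Choice of the bandwidth.** The construction of Section 3 needs no choice of $h$. All dyadic bandwidths below $2^{-j_0}$ are tried, and the smallest sealed cube is reported. The bandwidth used in the proof satisfies $nh^{2\beta+d}\asymp\nu_j$. In the plane $\nu_j\to0$, so no single cell can reveal a ridge. The evidence appears only after the cells are combined over many scales.

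The results concern orders of magnitude. The constants, in particular $j_0$, are far too large for practical use. We have not treated $\beta>1$ or peaks of order $q<2$.

**Appendix.** The table gives the optimal order of the diameter for a known Lipschitz bound ($\beta=1$) and a quadratic peak ($q=2$), under the conditions of Theorem 2.2 and Section 6.

| Dimension | Single peak assumed | Several peaks allowed |
|---|---|---|
| $d=2$ | $(n\sqrt{\log n})^{-1/8}$ | $(n/\log n)^{-1/8}$ |
| $d\ge3$ | $n^{-1/(2d+4)}$ | $(n/\log n)^{-1/(2d+4)}$ |
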